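# True Positives in Conic Subspace Clustering via a Single Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

*Conic subspace clustering (CSC)* links two samples when a test vector built from them lies in a tangent cone of the convex hull of the data. Its main guarantee, Theorem 4 of Jalali and Willett, gives a range of the test parameter over which a prescribed true positive rate is attained. We prove this theorem in a few lines, by rescaling the test vector and bounding one norm. The argument also gives a larger range, which is optimal in terms of the two angles appearing in the theorem.

## 1 Introduction

*Subspace clustering* asks for a partition of samples from a union of subspaces according to the subspace that contains them. A common strategy is to build a graph on the samples and then cluster the graph. The edges may come from sparse representations [2, 6] or from large inner products [3]. In either case, one needs few edges between subspaces and enough edges within each one.

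Jalali and Willett [4] obtain the edges from tangent cones. Their main result [4, Theorem 4] is a deterministic lower bound on the number of correct edges at each sample. The only earlier proof we know is theirs [4, Appendix C.1]. It cuts the cone by half-planes, moves samples to the boundary of a spherical cap, and compares three successive thresholds. It then uses the partial derivatives of an auxiliary function and the roots of a quadratic. We replace these steps with one observation:

> *A positive multiple of the test vector points from the reference sample to an explicit point in the span of the base of the cone. The test accepts whenever the norm of that point is at most the inradius of the base.*

### 1.1 Our contributions

Theorem 1 contains [4, Theorem 4] at full strength and enlarges its parameter range. Its entire proof is Appendix A.1, which uses no other result. Proposition 2 shows that the new range is sharp.

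The idea of comparing the most correlated samples with the inradius is from [4]. So is the radial (stereographic) projection onto the base [4, eq. (42)]. The equality case of our norm estimate is equivalent to [4, eq. (20)], where it is solved for the correlation. The simplification comes from keeping it as an inequality that is linear in the test parameter.

For completeness, we also treat the companion results of [4] on random samples (Section 3) and false positives (Section 4). Those statements need corrections, and the proof of Theorem 1 is independent of them. All proofs are in the Appendix.

## 2 The Cone Membership Test: Setup and Intuition

Let $X$ be a set of $N$ unit vectors in a union of subspaces $S_1,\dots,S_k\subseteq\mathbb R^n$. Write $X^t:=X\cap S_t$ and $N_t:=|X^t|$. For a reference sample $x\in X^t$, consider the closed convex cones

$$\mathcal W_N(x):=\Big\{\sum_{x'\in X}\lambda_{x'}(x'-x):\lambda\ge0\Big\}\ \supseteq\ \mathcal W_N^t(x):=\Big\{\sum_{x'\in X^t}\lambda_{x'}(x'-x):\lambda\ge0\Big\}.$$

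Given $\beta\ge0$, the procedure $\mathrm{CSC}_1(\beta,x)$ *accepts* a sample $x'$ when

$$d_\beta(x,x'):=-\operatorname{sign}(\langle x,x'\rangle)\,\beta x'-x\ \in\ \mathcal W_N(x),$$

with either choice of $\operatorname{sign}(0)\in\{\pm1\}$. This is the test (CR) of [4]. An accepted $x'\in X^t$ is a *true positive*. Running the procedure at every $x$ is denoted by $\mathrm{CSC}_1(\beta)$.

The *base* of the smaller cone is

$$K:=(x+\mathcal W_N^t(x))\cap\{x\}^\perp .$$

Its *inradius* $\mathbf r(K)$ is the radius of the largest ball of $\operatorname{span}K$ that is centered at the origin and contained in $K$. As in [4], this definition presupposes $0\in K$, which holds for example when $0\in\operatorname{conv}X^t$.

If $\mathbf r(K)=\tan\theta$, then $\mathcal W_N^t(x)$ contains every vector in its span within angle $\theta$ of $-x$. The test vector is close in angle to $-x$ when $\beta$ is small or $|\langle x,x'\rangle|$ is large. The next theorem quantifies this tradeoff.

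## 3 Guarantees on True Positive Rates

**Theorem 1** (Deterministic true positive rate). *Fix $x\in X^t$ and $\rho\in(0,1)$, and set $m:=\lceil\rho(N_t-1)\rceil$. Let $\theta:=\arctan\mathbf r(K)$. Let $\tilde\theta\in[0,\pi/2]$ be such that $\cos\tilde\theta$ is the $(m+1)$-st largest of the numbers $|\langle x,x'\rangle|$, $x'\in X^t$. If $\beta\ge0$ satisfies*

$$\beta\sin(\tilde\theta-\theta)\le\sin\theta, \tag{1}$$

*then $\mathrm{CSC}_1(\beta,x)$ accepts at least $m$ samples of $X^t\setminus\{x\}$. In particular, this holds if*

$$\beta(\cos\theta-\cos\tilde\theta)\le\sin^2\theta. \tag{2}$$

*If (1) or (2) holds at every sample, then $\mathrm{CSC}_1(\beta)$ has true positive rate at least $\rho$ at every sample.*

For $\tilde\theta>\theta$, condition (2) is exactly the hypothesis of [4, Theorem 4],

$$\beta\le\beta^x_{U,\rho}:=\frac{\sin^2\theta}{\cos\theta-\cos\tilde\theta}.$$

For $\tilde\theta\le\theta$, both of our conditions allow every $\beta\ge0$. The last assertion of Theorem 1 covers the uniform choice $\beta\le\min_x\beta^x_{U,\rho}$. In defining $m$, [4] writes $N$ for $N_t$, as explained in its Appendix C.1. Our proof works for any integer $0\le m<N_t$.

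When $0<\theta<\tilde\theta$, the threshold in (1) exceeds $\beta^x_{U,\rho}$ by the factor $1+\cot\theta\,\tan\frac{\tilde\theta-\theta}{2}$. For example, $X=\{\pm e_1,\pm e_2\}$ with $m=3$ has $\theta=\pi/4$ and $\tilde\theta=\pi/2$, so the threshold rises from $1/\sqrt2$ to $1$. No further improvement is possible from these two angles alone.

**Proposition 2** (Sharpness). *For any $0<\theta<\tilde\theta<\pi/2$, there are four samples in a plane and a rate $\rho$ that realize these angles at a sample $x$, such that $\mathrm{CSC}_1(\beta,x)$ attains the rate $\rho$ if and only if (1) holds.*

In the *random-sample model*, the points of $X^t$ are independent and uniform on the unit sphere of $S_t$. The specialization to this model in [4, Theorem 6] is false as stated; Appendix A.4 gives a counterexample. A valid version follows from Theorem 1, a standard net argument, and the known relation between covering radius and inradius (see, e.g., [5]). Let $\mu(\alpha)$ be the normalized measure of a cap of angular radius $\alpha$ on the unit sphere of $S_t$.

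**Corollary 3** (Random samples). *Consider the random-sample model with $\dim S_t\ge2$, and let $x$ be the first sample of $X^t$. Fix $\theta_0,\phi_0\in(0,\pi/2)$, put $\alpha:=\pi/2-\theta_0$, and take $m$ as in Theorem 1. With probability at least*

$$\mathbb P\big(\mathrm{Binomial}(N_t-1,\,2\mu(\phi_0))\ge m\big)-\frac{(1-\mu(\alpha/2))^{N_t}}{\mu(\alpha/4)},$$

*$\mathrm{CSC}_1(\beta,x)$ attains the rate $\rho$ for every $\beta\ge0$ with $\beta\sin(\phi_0-\theta_0)\le\sin\theta_0$.*

## 4 Guarantees for Zero False Positives

Let $S(x)$ be the sum of the subspaces $S_t$ that contain $x$. A *false positive* is an accepted sample $x'\notin S(x)$.

**Proposition 4** (Zero false positives). *Suppose $-\operatorname{sign}(\langle x,x'\rangle)x'\notin\mathcal W_N(x)$ for every sample $x'\notin S(x)$. Then $\mathrm{CSC}_1(\beta,x)$ has no false positives for all sufficiently large $\beta$. If the hypothesis holds at every $x$, the same is true of $\mathrm{CSC}_1(\beta)$.*

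Two conditions are given for this conclusion in [4, Theorem 7]. One is that $S_t\cap\mathcal W_N(x)=\{0\}$ whenever $x\notin S_t$, and it implies our hypothesis. The other is that no sample outside $S(x)$ lies in $\mathcal W_N(x)$. It implies our hypothesis when $X=-X$, but it is insufficient in general (Appendix B).

## 5 Discussions and Future Directions

The true positive guarantee for CSC amounts to comparing one norm with one inradius. By Proposition 2, a stronger deterministic guarantee must use more information, such as the shape of the base or the contribution of other subspaces to the cone.

**Remaining Questions.** Proposition 4 gives no explicit threshold. The question raised in [4] of when a single $\beta$ meets both guarantees for general subspace configurations is therefore not settled here. We have also not optimized the probability in Corollary 3.

---

# Appendix

## A Details on True Positives

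### A.1 Proof of Theorem 1

*Proof.* At least $m$ samples $x'\in X^t\setminus\{x\}$ satisfy $|a|\ge\cos\tilde\theta$, where $a:=\langle x,x'\rangle<1$. Fix one, and let $u:=x'-ax\perp x$. Then

$$d_\beta(x,x')=(1+\beta|a|)(z-x),\qquad z:=-\frac{\operatorname{sign}(a)\,\beta}{1+\beta|a|}\,u. \tag{3}$$

Since $\frac{u}{1-a}=x+\frac{x'-x}{1-a}\in K$, we have $z\in\operatorname{span}K$. Moreover,

$$\|z\|=\frac{\beta\sqrt{1-a^2}}{1+\beta|a|}\le\frac{\beta\sin\tilde\theta}{1+\beta\cos\tilde\theta}\le\tan\theta=\mathbf r(K), \tag{4}$$

where the last inequality is (1) rearranged. Hence $z\in K$, so $z-x\in\mathcal W_N(x)$, and $x'$ is accepted by (3).

It remains to check that (2) implies (1). Expanding $\cos\tilde\theta=\cos(\theta+(\tilde\theta-\theta))$ gives $\cos\tilde\theta\le\cos\theta-\sin\theta\sin(\tilde\theta-\theta)$. So (2) yields

$$\beta\sin\theta\,\sin(\tilde\theta-\theta)\le\beta(\cos\theta-\cos\tilde\theta)\le\sin^2\theta .$$

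If $\theta>0$, divide by $\sin\theta$. If $\theta=0$, then (2) forces $\beta=0$ or $\tilde\theta=0$, and (1) holds again. Applying the result at each sample gives the last assertion. $\square$

### A.2 Proof of Proposition 2

We first describe the test exactly when $k=1$. The cone $\mathcal W_N(x)$ is generated by the vectors $p(x')-x$ for $x'\ne x$, where $p(x'):=u/(1-a)\perp x$ is the radial projection. A point $x+\sum\lambda_{x'}(p(x')-x)$ is orthogonal to $x$ exactly when $\sum\lambda_{x'}=1$. Together with (3), this gives

$$K=\operatorname{conv}\{p(x'):x'\ne x\},\qquad x'\text{ is accepted}\iff z\in K. \tag{5}$$

The first identity also appears in [4, eq. (53)].

*Proof of Proposition 2.* Take $S_1=\mathbb R^2$ with the samples

$$x=(1,0),\qquad v_\pm=(-\cos2\theta,\ \pm\sin2\theta),\qquad w=\begin{cases}-(\cos\tilde\theta,\sin\tilde\theta),&\tilde\theta<2\theta,\\ \phantom{-}(\cos\tilde\theta,\sin\tilde\theta),&\tilde\theta\ge2\theta.\end{cases}$$

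Identify $\{x\}^\perp$ with $\mathbb R$. Then $p(v_\pm)=\pm\tan\theta$, while $p(w)$ is $-\tan(\tilde\theta/2)$ in the first case and $\cot(\tilde\theta/2)$ in the second. In both cases $K$ has left endpoint $-\tan\theta$ and inradius $\tan\theta$.

Let $m$ count the samples $x'\ne x$ with $|a|\ge\cos\tilde\theta$, and put $\rho=(m-\frac12)/3$. Since $w$ has $|a|=\cos\tilde\theta$, these choices realize both angles.

Sufficiency of (1) is Theorem 1. Suppose (1) fails. The formula for $\|z\|$ in (4) then gives $\|z\|>\tan\theta$ whenever $|a|\le\cos\tilde\theta$.

- If $\tilde\theta<2\theta$, then $K=[-\tan\theta,\tan\theta]$. Only samples with $|a|>\cos\tilde\theta$ can be accepted, and at most $m-1$ of these differ from $x$.
- If $\tilde\theta\ge2\theta$, then $m=3$. The sample $w$ has $z<-\tan\theta$ and is rejected.

In both cases the rate $\rho$ is not attained. $\square$

### A.3 Proof of Corollary 3

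*Proof.* Choose a maximal set of unit vectors in $S_t$ with pairwise angles greater than $\alpha/2$. The caps of radius $\alpha/4$ around them are disjoint, so there are at most $1/\mu(\alpha/4)$ of them. Except with probability at most $(1-\mu(\alpha/2))^{N_t}/\mu(\alpha/4)$, each is within angle $\alpha/2$ of a point of $X^t$. By maximality, every unit vector of $S_t$ is then within angle $\alpha$ of a point of $X^t$.

On this event, the support function of $\operatorname{conv}X^t$ is at least $\cos\alpha=\sin\theta_0$ on the unit sphere of $S_t$. Hence $\operatorname{conv}X^t$ contains the centered ball of radius $\sin\theta_0$ in $S_t$. For any unit $e\in S_t\cap\{x\}^\perp$, it follows that

$$\cos^2\theta_0\,(\tan\theta_0\,e-x)=\sin\theta_0\,(\sin\theta_0\,x+\cos\theta_0\,e)-x\in\mathcal W^t_N(x).$$

Thus $\tan\theta_0\,e\in K$ for all such $e$, which gives $0\in K$ and $\theta\ge\theta_0$.

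Conditionally on $x$, the other points of $X^t$ independently satisfy $|a|\ge\cos\phi_0$ with probability $2\mu(\phi_0)$. If at least $m$ do, then $\tilde\theta\le\phi_0$. When both events occur,

$$\beta\sin(\tilde\theta-\theta)\le\beta\sin(\phi_0-\theta_0)\le\sin\theta_0\le\sin\theta .$$

Theorem 1 and a union bound complete the proof. $\square$

### A.4 A counterexample to the random-sample bound of [4]

For a single subspace of dimension $d$ and $p\in(0,1)$, let $\theta_0$ solve

$$\frac{(\cos\theta_0)^{d-1}}{6\sqrt d\,\sin\theta_0}=\frac{\log(N/p)}{N}. \tag{6}$$

Let $\phi_0=\frac\pi2(\frac mN+\Delta)$, where $\Delta$ is a free parameter, and let $B\sim\mathrm{Beta}(m,N-m)$. Theorem 6 of [4] asserts that $\beta\le\sin^2\theta_0/(\cos\theta_0-\cos\phi_0)$ gives the rate $\rho$ with probability at least $\mathbb P(B\le2\phi_0/\pi)-p$. Its proof treats $\arccos|\langle x,x'\rangle|$ as uniformly distributed, which is true only for $d=2$.

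Let $d\to\infty$ through even integers, with $N=2^{d/2}$, $p=1/N$ and $\rho=1/4$. The left side of (6) is decreasing in $\theta_0$, and comparing $d$-th roots shows that $\theta_0\to\pi/4$. Choose $\Delta$ so that $\cos\phi_0=\cos\theta_0-\frac1{10}\sin^2\theta_0$, which permits $\beta=10$. We have $2\phi_0/\pi>2\theta_0/\pi\to1/2$, while $B\to1/4$ in probability. The asserted probability therefore tends to $1$.

To bound the actual probability, we use the cap estimate $\mathbb P(\langle x,x'\rangle\ge s)\le e^{-ds^2/2}$ for $0\le s<1$ [1, Lemma 2.2]. With probability at least $1-Ne^{-0.405d}\to1$, every $x'\neq x$ has $a\le0.9$, and hence

$$\|p(x')\|=\sqrt{(1+a)/(1-a)}\le\sqrt{19}.$$

On this event, every sample with $|a|\le0.1$ is rejected by (5), because it has $\|z\|\ge5\sqrt{0.99}>\sqrt{19}$. The expected fraction of samples $x'\ne x$ with $|a|>0.1$ is at most $2e^{-d/200}$. By Markov's inequality, the probability of attaining the rate $1/4$ tends to $0$.

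## B Details on False Positives

*Proof of Proposition 4.* As $\beta\to\infty$, the vector $d_\beta(x,x')/\beta$ converges to $-\operatorname{sign}(\langle x,x'\rangle)x'$. For a sample $x'\notin S(x)$, this limit lies outside the closed cone $\mathcal W_N(x)$. Hence $x'$ is rejected for all large $\beta$. There are finitely many pairs $(x,x')$, so one threshold serves for all of them. $\square$

The sign in the hypothesis matters. Take $x=(1,0)$, $x'=(\sqrt3/2,1/2)$ and $x''=(0,-1)$ as samples from three different lines. Nonzero vectors in $\mathcal W_N(x)$ have negative first coordinate, so the cone contains neither $x'$ nor $x''$. However, both $-x$ and $-x'$ are positive combinations of its generators $(-1,-1)$ and $(\sqrt3/2-1,1/2)$. Thus $x'$ is a false positive for every $\beta\ge0$.
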